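\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Equality in the generalized Kung bound for non-binary codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We ask which linear codes over $\Fq$ attain the generalized Kung bound of Johnsen, Shiromoto and Verdure at some index. For $q\ge3$ we determine all projective codes that do: certain punctured simplex codes, the ternary $[11,5,6]$ Golay code, and its complement. This follows from a stability version of Bonisoli's theorem. If $q\ge3$ and the support weights of the $r$-dimensional subcodes of a non-degenerate $[n,k]$ code differ by at most $\delta<k-r$, then the code either belongs to one ternary family built from the Golay code, or agrees with a replicated simplex code outside a subspace of dimension at most $\delta/(1-q^{-r})$. The classification does not extend to $q=2$.
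\end{abstract}

\section{Introduction and main result}

Throughout, $C$ is a non-degenerate $[n,k]$ code over $\Fq$ with $n>k$. Let $d_r$ and $M_r$ be the smallest and the largest support weight of an $r$-dimensional subcode, and put
\[\delta_r=M_r-d_r,\qquad \gamma_i=\min\{m : M_m\ge i\}.\]
Thus $\gamma_i$ codewords are needed to cover $i$ coordinates, and $\gamma_n$ is the critical exponent of Crapo and Rota~\cite{CR}. Write $d_j^\perp$ for the generalized Hamming weights of $C^\perp$, and $s_j^\perp=k+j-d_j^\perp\ge0$ for its Singleton defects.

\begin{theorem}[Johnsen, Shiromoto, Verdure~\cite{JSV}]\label{jsv}
For $k+1\le i\le n$,
\begin{equation}\label{bound}
\gamma_i\le s^\perp_{n+1-i}+2.
\end{equation}
\end{theorem}

The case $i=n$ is Kung's bound~\cite{K}, whose cases of equality are studied in~\cite{BS}. For $i<n$, it is shown in~\cite{JSV} that equality holds at many indices for simplex codes, and some sufficient conditions for equality are given. We ask for \emph{all} codes that attain \eqref{bound} at some index.

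\begin{definition}
The code $C$ is \emph{sharp at level $r$} if $\gamma_i=s^\perp_{n+1-i}+2=r+1$ for some $i$ with $k+1\le i\le n$.
\end{definition}

Only the levels $1\le r\le k-1$ can occur. The dual code can be removed from the question:

\begin{proposition}\label{indices}
Let $1\le r\le k-1$. The indices with $\gamma_i=s^\perp_{n+1-i}+2=r+1$ are exactly those with $M_r<i\le d_r+k-r$. In particular, $C$ is sharp at level $r$ if and only if $\delta_r<k-r$.
\end{proposition}

\begin{proof}
Fix a generator matrix. The number $d_j^\perp$ is the least size of a set of columns of nullity at least $j$, and $n-d_r$ is the largest number of columns in a subspace of dimension $k-r$ (see~\cite{Wei}). Hence $s_j^\perp\ge r$ if and only if some $k-r+j$ columns have rank at most $k-r$, that is, if and only if $n-d_r\ge k-r+j$. So $s^\perp_{n+1-i}+2\le r+1$ is equivalent to $i\le d_r+k-r$. Also, $\gamma_i\ge r+1$ is equivalent to $M_r<i$. Now use \eqref{bound}, noting that $M_r\ge k$ and $d_r+k-r\le n$.
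\end{proof}

We use geometric language. Put $V=\Fq^k$ and $\mu_s=(q^s-1)/(q-1)$. A \emph{point} is a one-dimensional subspace, and a \emph{weighting} is a function from the points to $\mathbb Z$. The weighting $w_C$ counts, for each point, the columns of a fixed generator matrix that span it. The code is \emph{projective} if $w_C\le1$. The constant weighting $c\ge1$ gives the $c$-fold replicated simplex code, all of whose $r$-dimensional subcodes have support weight $cq^{k-r}\mu_r$.

Let $\G$ denote any set of $11$ points of $\mathbb F_3^5$ that defines the $[11,5,6]$ Golay code, the dual of the perfect ternary Golay code. Hyperplanes meet $\G$ in $2$ or $5$ points. A weighting $c\pm1_\G$ with $c\in\mathbb Z$ is said to be of \emph{Golay type}. Codes of Golay type have $\delta_1=3$, so they are sharp at level $1$. Two of them are projective: the $[11,5,6]$ code and its complement, a $[110,5,72]$ code.

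\begin{theorem}[Main result]\label{main}
Let $q\ge3$ and $1\le r\le k-1$. Suppose that $C$ is sharp at level $r$, or equivalently that $\delta_r<k-r$. Then one of the following holds.
\begin{itemize}
\item[(a)] There is an integer $c\ge1$ with
\[d_r\le cq^{k-r}\mu_r\le M_r,\]
and $w_C$ equals $c$ at every point outside a subspace $S$ with
\[\dim S\le\frac{1-q^{-k}}{1-q^{-r}}\,\delta_r.\]
\item[(b)] We have $q=3$, $k=5$, $r=1$, and $w_C$ is of Golay type.
\end{itemize}
\end{theorem}

For projective codes this says that, with two exceptions, every sharp code arises by puncturing a simplex code lightly, in the manner of Solomon and Stiffler~\cite{SS}. For a set $P$ of points, let $m_r(P)$ be the largest number of points of $P$ lying outside a subspace of codimension $r$.

\begin{corollary}\label{projective}
Let $q\ge3$ and $1\le r\le k-1$. Let $C$ be projective, and let $P$ be the set of points not spanned by a column. Then $C$ is sharp at level $r$ if and only if either $m_r(P)<k-r$, or $r=1$ and $C$ is the ternary $[11,5,6]$ Golay code or its complement.
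\end{corollary}

\begin{proof}
We have $d_r=q^{k-r}\mu_r-m_r(P)$ and $M_r\le q^{k-r}\mu_r$. Hence $\delta_r\le m_r(P)$, which gives sufficiency. In case (a) of the theorem we must have $c=1$ and $M_r=q^{k-r}\mu_r$, so $m_r(P)=\delta_r<k-r$.
\end{proof}

Case (a) is impossible when $M_r<q^{k-r}\mu_r$. In that range the length $n$ in the generalized Singleton bound can therefore be replaced by $M_r$:

\begin{corollary}\label{short}
Let $q\ge3$ and $1\le r\le k-1$. If $M_r<q^{k-r}\mu_r$, then
\[d_r\le M_r-k+r,\]
unless $r=1$ and $C$ is the ternary $[11,5,6]$ Golay code or its complement. In particular, if $q\ge3$ and $n<q^{k-1}$, then $\gamma_i\le s^\perp_{n+1-i}+1$ for $k+1\le i\le n$, except at $i=10$ for the $[11,5,6]$ Golay code.
\end{corollary}

The index $i=n$ gives the non-binary case of Conjecture 11 of Britz and Shiromoto~\cite{BS}. They prove that conjecture for $q=2$, for odd $q$ and for $d^\perp\le4$, and reduce the rest to the non-existence of certain MDS codes. We record it as a by-product.

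\begin{corollary}\label{kung}
Let $q\ge3$. Then $\gamma_n=k-d_1^\perp+3$ if and only if $C$ is a simplex code.
\end{corollary}

\begin{proof}
Simplex codes have $\gamma_n=k$ and $d_1^\perp=3$. Conversely, assume equality and put $r=\gamma_n-1$ and $t=k-r$. By Proposition~\ref{indices}, $n-d_r\le t$, so no $t$-dimensional subspace contains more than $t$ columns. Hence $C$ is projective and not of Golay type. As in the proof of Corollary~\ref{projective}, $M_r=q^{k-r}\mu_r$, so $P$ lies in a $t$-dimensional subspace. Any other $t$-dimensional subspace contains at least $q^{t-1}$ columns. Thus $q^{t-1}\le t$, which forces $t=1$. Then $m_r(P)=0$, and $P$ is empty.
\end{proof}

\begin{remark}
For $r=1$, Theorem~\ref{main} concerns codes of almost constant weight. The case $\delta_1=0$ is Bonisoli's theorem~\cite{B}. The case $\delta_1=1$ was settled in~\cite{BDZZ,LRS}, and Landjev, Rousseva and Storme~\cite{LRS} also treat $\delta_1=2$. These are the closest earlier results that we know. For $q\ge3$, Theorem~\ref{main} covers every $\delta_1\le k-2$, and higher weights as well. Relations between $M_1-d_1$ and the length are obtained from the variance of the weights in~\cite{ABNR}. Lower bounds on $M_r$ in terms of $n$ are given by the antiGriesmer bounds; see~\cite{D}.
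\end{remark}

\section{Proof of the main result}

It is essential to allow weightings with negative values. For a weighting $w$ of $V$ and a subspace $U$, let $w(U)$ be the sum of $w$ over the points of $U$. For $u\in V^*$ put
\[f(u)=w(V)-w(\ker u).\]
The numbers $f(u)$ with $u\ne0$ are the \emph{weights} of $w$. We write $d$, $M$ and $\bar f$ for their minimum, maximum and mean, and call $\delta=M-d$ the \emph{spread}. Adding a constant $c$ to $w$ adds $cq^{k-1}$ to every weight. The function on $U^*$ that belongs to the restriction $w|_U$ is denoted by $f_U$.

We start with two standard moment computations (compare~\cite{ABNR}). Put
\[\psi(y)=\frac yq\Bigl(1-\frac y{q^{k-1}}\Bigr).\]

\begin{lemma}\label{moments}
\begin{itemize}
\item[(i)] For a subspace $U$ and $u\in U^*$, the mean of $f$ over all extensions of $u$ to $V$ is $f_U(u)+\frac{q-1}q\,(w(V)-w(U))$.
\item[(ii)] If $k\ge2$, then $\bar f=q^{k-1}w(V)/\mu_k$ and
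\[\psi(\bar f)\le(M-\bar f)(\bar f-d)\le\delta^2/4.\]
If the first inequality is an equality, then $w$ takes only the values $0$ and $1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A random extension vanishes at a given point outside $U$ with probability $1/q$.

(ii) A point lies in $\mu_{k-1}$ of the $\mu_k$ hyperplanes, and two distinct points lie in $\mu_{k-2}$ of them. Hence $\bar f=q^{k-1}\bar w$ and $\operatorname{Var}f=q^{k-2}\operatorname{Var}w$, where the mean $\bar w$ and the variance of $w$ are taken over all points. Since $w^2\ge w$, we get $\operatorname{Var}f\ge q^{k-2}\bar w(1-\bar w)=\psi(\bar f)$, with equality only if $w^2=w$. Averaging $(M-f)(f-d)\ge0$ gives $\operatorname{Var}f\le(M-\bar f)(\bar f-d)$.
\end{proof}

Let $p$ be the characteristic of $\Fq$ and $\nu$ the $p$-adic valuation. The next lemma is a form of Ward's divisible code bound~\cite{W1}. We include a proof that covers negative values of $w$.

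\begin{lemma}\label{ward}
Let $\Delta\ge1$ be a power of $p$. If all weights are positive multiples of $\Delta$, and $\delta=j\Delta$, then
\[M\ge p^{\nu(j+1)}q^{k-j-1}\Delta^{-j}.\]
\end{lemma}

\begin{proof}
Let $\chi_x(u)$ be $1$ if $u$ vanishes on the point $x$, and $0$ otherwise. As power series in $z$,
\[(1+z)^{f(u)-d}=(1+z)^{w(V)-d}\prod_x\Bigl(1+\chi_x(u)\bigl((1+z)^{-w(x)}-1\bigr)\Bigr).\]
So $\binom{f(u)-d}i$ is an integer combination of products of at most $i$ of the $\chi_x(u)$. Its sum over $V^*$ therefore has valuation at least $(k-i)\nu(q)$.

Put $m=j+1$ and $e=M/\Delta\ge m$. We have $\binom{y/\Delta}m=\sum_{i\le m}a_i\binom yi$, where $a_i$ is the coefficient of $z^m$ in $((1+z)^{1/\Delta}-1)^i$. For $l\ge1$ the valuation of $\binom{1/\Delta}l$ is at least $-l\nu(\Delta)-(l-1)$, so $\nu(a_i)\ge-m\nu(\Delta)-(m-i)$. Hence
\[\sum_{u\in V^*}\binom{(f(u)-d)/\Delta}m=\binom{-d/\Delta}m=\pm\binom em\]
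has valuation at least $(k-m)\nu(q)-m\nu(\Delta)$. (Only $u=0$ contributes to the sum.) On the other hand, the identity
\[\frac1{m\binom em}=\sum_{i=0}^{m-1}\binom{m-1}i\frac{(-1)^i}{e-m+1+i}\]
shows that the largest power of $p$ dividing $m\binom em$ is at most $e$. Thus $p^{\nu(m)}q^{k-m}\Delta^{-m}\le e$.
\end{proof}

The heart of the proof is the following statement.

\begin{theorem}\label{levelone}
Let $q\ge3$ and $k\ge2$, and let $w$ be a weighting of $\Fq^k$ with spread $\delta\le k-2$. Then either $[d,M]$ contains a multiple of $q^{k-1}$, or $q=3$, $k=5$ and $w$ is of Golay type.
\end{theorem}

\begin{proof}
We use induction on $k$. Suppose that $[d,M]$ contains no multiple of $q^{k-1}$. Replacing $w$ by $c\pm w$ for a suitable integer $c$, we may assume that $d>0$ and $d+M\le q^{k-1}$. Then $d\le\bar f\le q^{k-1}-d$, so $d/(2q)\le\psi(d)\le\psi(\bar f)$. Lemma~\ref{moments}(ii) gives
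\begin{equation}\label{var}
d\le q\delta^2/2,\qquad\text{and}\qquad\psi(y)\le\delta^2/4\quad\text{for }0\le y\le d.
\end{equation}
In particular $\delta\ge1$. This settles the case $k=2$, and from now on $k\ge3$.

\medskip\noindent\emph{Step 1. Every weight $N$ not divisible by $q$ satisfies $\frac{q-1}qN>d$.}

Let $N=f(h)$, $H=\ker h$ and $\theta=\frac{q-1}qN$. The number $\theta$ is not an integer. Suppose that $\theta<d$. By Lemma~\ref{moments}(i), the weights of $w|_H$ are integers in $[d-\theta,M-\theta]$. So they are positive, and their spread is at most $\delta-1\le k-3$. They are also at most
\[M-\tfrac{q-1}qd=\delta+d/q\le k-2+q^{k-2}/2<q^{k-2}.\]
By induction, $q=3$, $k=6$ and $w|_H$ is of Golay type. As its weights are positive, the largest is at least $9$. Hence $9\le4+d/3$, so $d\ge15$. But $\psi(15)>4\ge\delta^2/4$, contrary to \eqref{var}.

\medskip\noindent\emph{Step 2. All weights are divisible by $p$.}

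Choose a spanning vector for each point. Modulo $p$, the function $f$ is given by the form
\[\phi(u)=\sum_xw(x)u(x)^{q-1}\]
of degree $q-1$. Suppose that $\phi$ does not vanish identically.

Let $U\ne V$ be a subspace, with annihilator $U^\perp\subseteq V^*$. A \emph{cover} of $U$ is a subspace $U'\supset U$ of dimension $\dim U+1$. Its \emph{gain} is $w(U')-w(U)$, and it is \emph{positive} if its gain is at least $1$. The gains of all covers add up to $w(V)-w(U)$. This number is positive, by Lemma~\ref{moments}(i) with $u=0$, because $d>0$. So $U$ has a positive cover. For every positive cover $U'$, Lemma~\ref{moments}(i) applied in $U'$ and integrality give
\begin{equation}\label{gain}
\max f_{U'}\ge\max f_U+1.
\end{equation}

Call $U$ \emph{admissible} if $\max f_U\ge\dim U$ and $\phi$ does not vanish identically on $U^\perp$. The zero subspace is admissible, and $V$ is not. Take an admissible $U$ of largest dimension, and put $s=k-\dim U$ and $N=w(V)-w(U)>0$. By Lemma~\ref{moments}(i),
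\begin{equation}\label{lowerM}
M\ge k-s+N-N/q.
\end{equation}
If $s=1$, then $N$ is a weight not divisible by $p$. Step 1 and \eqref{lowerM} give $M>k-1+d$, a contradiction.

So $s\ge2$. By \eqref{gain} and maximality, $\phi$ vanishes on the hyperplane $U'^\perp$ of $U^\perp$ for every positive cover $U'$. A polynomial of degree less than $q$ that vanishes at all vectors of a hyperplane is divisible by the linear form defining that hyperplane. Since $\phi|_{U^\perp}$ is a non-zero form of degree $q-1$, the subspace $U$ has at most $q-1$ positive covers. One of them therefore has gain at least $N/(q-1)$. Pass to this cover, and then to a positive cover $s-2$ more times. We arrive at a hyperplane $H$ with
\[d\le w(V)-w(H)\le N-\frac N{q-1}-(s-2).\]
Together with \eqref{lowerM} this yields
\[\delta\ge k-2+\frac N{q-1}-\frac Nq>k-2,\]
again a contradiction.

\medskip\noindent\emph{Step 3. All weights are divisible by $q$.}

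Otherwise $q\ge p^2$ by Step 2. Moreover $d<\frac{q-1}qM$ by Step 1, that is, $M<q\delta$. Write $\delta=pj$, so that $k\ge pj+2$. Lemma~\ref{ward} with $\Delta=p$ gives the contradiction
\[M\ge q^{(p-1)j+1}p^{-j}\ge qp^j\ge qpj=q\delta.\]

\medskip\noindent\emph{Step 4. The weighting is $1_\G$.}

Write $\delta=qj$, so that $j\ge1$ and $k\ge qj+2$. By \eqref{var} and Lemma~\ref{ward} with $\Delta=q$,
\begin{equation}\label{squeeze}
p^{\nu(j+1)}q^{k-2j-1}-qj\le d\le q^3j^2/2.
\end{equation}
If $q\ge4$, the left side is at least $q^{2j+1}-qj\ge q^3j^2-qj$, which exceeds the right side. So $q=3$, and we exclude four cases.
\begin{itemize}
\item If $j\ge4$, the left side of \eqref{squeeze} is at least $3^{j+1}-3j>27j^2/2$.
\item If $j=3$, then $k\ge11$ and $d\ge72$. But $\psi(72)>23>81/4$, contrary to \eqref{var}.
\item If $j=2$, the left side of \eqref{squeeze} is at least $75>54$.
\item If $j=1$ and $k\ge6$, it is at least $24>27/2$.
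\end{itemize}
Thus $j=1$, $k=5$ and $d\ge6$. Since $\psi(9)=8/3>9/4$, we have $d=6$ and $M=9$. With $\bar f=81w(V)/121$ one computes
\[\psi(\bar f)-(9-\bar f)(\bar f-6)=54\Bigl(\frac{w(V)}{11}-1\Bigr)^2.\]
By Lemma~\ref{moments}(ii), $w$ is the indicator function of a set of $11$ points. It defines an $[11,5]$ code with weights $6$ and $9$. The weight distribution of such a code is determined by $\bar f$, so it is that of the $[11,5,6]$ Golay code. By the MacWilliams identities the dual is a linear ternary $[11,6,5]$ code, and this code is unique up to equivalence~\cite{P}.
\end{proof}

We next pass from hyperplanes to subspaces of any dimension.

\begin{proposition}\label{alllevels}
Let $q\ge3$ and $1\le t\le k-1$. Let $a$ and $b$ be the smallest and largest value of $w(X)$ over the $t$-dimensional subspaces $X$, and suppose that $b-a\le t-1$. Then either $(q,k,t)=(3,5,4)$ and $w$ is of Golay type, or there is an integer $c$ such that $v=w-c$ satisfies
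\[a-c\mu_t\le v(Y)\le b-c\mu_t\qquad\text{whenever }\dim Y\ge t.\]
\end{proposition}

\begin{proof}
Put $\varepsilon=b-a$ and $J=[a-\varepsilon/2,\,b+\varepsilon/2]$. Let $Y$ be a subspace of dimension $j+1>t$ such that $w(X)\in[a,b]$ for all hyperplanes $X$ of $Y$. Then $w|_Y$ has spread at most $\varepsilon\le j-1$. If it is not of Golay type, Theorem~\ref{levelone} gives an integer $c_Y$ such that $c_Yq^j$ lies between its extreme weights. We claim that
\begin{equation}\label{star}
w(Y)-c_Yq^j\in[a,b]\qquad\text{and}\qquad c_Y\mu_j\in J.
\end{equation}
The first assertion is immediate. For the second, the weights of $(w-c_Y)|_Y$ lie in $[-\varepsilon,\varepsilon]$. Each point of $Y$ lies in $\mu_j$ hyperplanes of $Y$ and outside $q^j$ of them. So the mean of $w(X)-c_Y\mu_j$ over these hyperplanes is $\mu_j/q^j$ times the mean of those weights. As $\mu_j/q^j<1/2$, the claim follows.

Suppose that $w|_Y$ is of Golay type for some such $Y$. Then $q=3$, $t=j=4$ and $\varepsilon=3$. If $k=5$ we are done, so let $k\ge6$. Replacing $w$ by some $c\pm w$, we may assume that $w|_Y=1_\G$, so $[a,b]=[2,5]$. Now $J$ contains no multiple of $\mu_4=40$. By \eqref{star}, the restriction of $w$ to every $5$-dimensional subspace $Y'$ is of Golay type. Its hyperplane values lie in $[2,5]$, which forces $w(Y')=11$. Averaging over the hyperplanes of a $6$-dimensional subspace $Z$ gives $w(Z)=11\mu_6/\mu_5=364/11$, which is not an integer.

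We may therefore assume that Golay type never occurs. Let $c=c_Y$ for one subspace $Y$ of dimension $t+1$, and replace $w$ by $w-c$. This shifts $a$, $b$ and $J$ by $-c\mu_t$, so now $0\in J$. The length of $J$ is at most $2t-2<\mu_t$. Hence $c_Y=0$ whenever \eqref{star} applies. Induction on $\dim Y$ gives $w(Y)\in[a,b]$ for all $Y$ of dimension at least $t$.
\end{proof}

The last lemma bounds the dimension of $S$. Its first half is a variant of the known fact that the point--hyperplane incidence matrix of a simple matroid has full rank (see~\cite{DW}). For Boolean functions, a related dimension bound, with a logarithmic factor, is due to Sanyal~\cite{Sa}.

\begin{lemma}\label{flats}
Let $v$ be a weighting, and let $S$ be the span of its support. There are subspaces $A,B\subseteq S$ with $v(A)-v(B)\ge\dim S$.
\end{lemma}

\begin{proof}
We use induction on $\rho=\dim S$, the case $\rho=0$ being trivial. Call a subspace a \emph{flat} if it is spanned by points of the support.

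We first show that some flat $H$ of dimension $\rho-1$ has $v(H)\ne v(S)$. Suppose not. Then $v(F)=v(S)$ for every flat $F$, by downward induction on $\dim F$. Indeed, a flat $F$ of dimension at most $\rho-2$ lies in $l\ge2$ flats of dimension $\dim F+1$, and each point of the support outside $F$ lies in exactly one of them. Hence $v(S)-v(F)=l\,(v(S)-v(F))$, so $v(F)=v(S)$. Taking $F=0$ and $F=x$ for a point $x$ of the support, we get $v(x)=0$, which is absurd.

By induction there are $A,B\subseteq H$ with $v(A)-v(B)\ge\rho-1$. As $x$ runs through the points of $S\setminus H$, the distinct sets $(A+x)\setminus A$ partition $S\setminus H$. So if $v(S)>v(H)$, then $v(A+x)\ge v(A)+1$ for some $x$. Likewise, if $v(S)<v(H)$, then $v(B+x)\le v(B)-1$ for some $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $t=k-r$. The support weights of the $r$-dimensional subcodes are the numbers $w_C(V)-w_C(X)$ with $\dim X=t$. Suppose that (b) fails, and take $c$ and $v=w_C-c$ from Proposition~\ref{alllevels}. Put
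\[g(U)=v(V)-v(U),\qquad\alpha=d_r-cq^{k-r}\mu_r,\qquad\beta=M_r-cq^{k-r}\mu_r.\]
The proposition says that
\begin{equation}\label{top}
g(U)\in[\alpha,\beta]\quad\text{for all $U$ of codimension at most $r$.}
\end{equation}
For $U=V$ this gives $\alpha\le0\le\beta$, which is the first assertion of (a). It also gives $c\ge1$, since $d_r>0$.

Now let $U$ have codimension $s>r$. A point outside $U$ lies outside a proportion $(1-q^{-r})/(1-q^{-s})$ of the subspaces $X\supseteq U$ of codimension $r$. So $g(U)$ is $(1-q^{-s})/(1-q^{-r})$ times the mean of $g(X)$ over these $X$. With $\Lambda=(1-q^{-k})/(1-q^{-r})$, it follows that $g(U)\in[\Lambda\alpha,\Lambda\beta]$ for every subspace $U$. Therefore
\begin{equation}\label{all}
v(A)-v(B)\le\Lambda\delta_r\quad\text{for all subspaces $A$ and $B$,}
\end{equation}
and Lemma~\ref{flats} completes the proof.
\end{proof}

\section{An analysis of the sharpness of the main result}

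The proof also gives a converse for codes that need not be projective. For fixed $q\ge3$, $r$ and $\delta$, one finite list describes the sharp codes with $\delta_r\le\delta$ in all dimensions $k>r+\delta$.

\begin{proposition}
Fix $q\ge3$, $r\ge1$ and $\delta\ge0$. Let $\mathcal L$ be the finite set of weightings $v$ of spaces $\Fq^\rho$ with $\rho\le3\delta/2$, such that $|v|\le3\delta/2$ and the values of $v$ on the subspaces of codimension at most $r$ differ by at most $\delta$. Suppose that $k>r+\delta$ and that $w_C$ is not of Golay type. Then $\delta_r\le\delta$ if and only if $w_C$ is a constant plus a member of $\mathcal L$, placed on a subspace $S$ of $V$ and extended by zero.
\end{proposition}

\begin{proof}
The subspaces of codimension at most $r$ in $S$ are exactly the intersections of $S$ with the subspaces of codimension at most $r$ in $V$. This gives sufficiency. Necessity follows from the same fact, Theorem~\ref{main}, \eqref{top} and \eqref{all}, because $\Lambda<3/2$.
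\end{proof}

\begin{remark}
If $\delta_r<q^r$, the bound in Theorem~\ref{main}(a) gives $\dim S\le\delta_r$. This is attained by adding $\delta_r$ independent columns to a simplex code. The hypothesis $\delta_r<k-r$ cannot be weakened either. For $q\ge3$ and $k\ge3$, the $[k+1,k,2]$ code has $d_r=r+1$ and $M_r=k+1<q^{k-1}$. So $\delta_r=k-r$, and (a) fails.
\end{remark}

In general $\dim S$ can exceed $\delta_r$ by a constant factor.

\begin{example}
Let $z_1,\dots,z_4$ span the four points of a two-dimensional subspace $L$ of $\mathbb F_3^4$, and let $y_1,y_2$ span a complement of $L$. Define
\[v=1\ \text{ at }\ z_1\pm y_1,\ z_3\pm y_2,\qquad v=-1\ \text{ at }\ z_1,\ z_3,\ z_2\pm y_1,\ z_4\pm y_2,\]
and $v=0$ elsewhere. The total is $-2$. Consider the contribution to $v(\ker u)$ of the five points involving $z_1$ or $z_2$. It is $0$ if $u(z_1)$ and $u(z_2)$ are both non-zero, $-1$ if both are zero, and $1$ or $-2$ otherwise. The same holds for $z_3$ and $z_4$. A functional vanishes at exactly one of the $z_i$ or at all four. So $v(\ker u)\in\{1,-2\}$, and the weights of $v$ are $0$ and $-3$.

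Place $m\ge2$ copies of $v$ on independent subspaces of $\mathbb F_3^k$, where $k\ge4m$, and add the constant $1$. The resulting code has $\delta_1=3m\le k-2$, so it is sharp at level $1$. The smallest possible $S$ has dimension $4m$. Thus for $q=3$ and $r=1$, the factor in Theorem~\ref{main}(a), which is less than $3/2$, cannot be lowered below $4/3$.

For $m=2$ and $k=8$ we get a $[3276,8,2181]$ code with $S=V$. So $S$ need not be a proper subspace. By the bound in (a), it can be taken proper whenever $k\le(r+1)q^r$.
\end{example}

We finish with the binary case, where Theorem~\ref{main} is false.

\begin{example}
The following binary codes are sharp at level $1$, although $M_1<2^{k-1}$.
\begin{itemize}
\item Direct sums of even-weight codes of odd lengths at least $3$, of total dimension $k\ge4$. Here $d_1=2$ and $M_1=k$. Such codes appear in~\cite{BS,JSV}.
\item The $[3m,2m-2,4]$ codes, $m\ge3$, obtained by concatenating the quaternary $[m,m-1,2]$ code with the binary $[3,2,2]$ code. Here $M_1=2m$, so $\delta_1=k-2$.
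\item The $[23,11,8]$ Golay code, with weights $8$, $12$ and $16$. It attains \eqref{bound} at $i=17$ and $i=18$.
\end{itemize}
\end{example}

We do not classify the sharp binary codes. Our argument gives only the following.

\begin{proposition}
If $q=2$, $k\ge2$ and $2^{k-\delta_1-1}>\delta_1^2+\delta_1$, then conclusion (a) of Theorem~\ref{main} holds with $r=1$.
\end{proposition}

\begin{proof}
Suppose that $[d_1,M_1]$ contains no multiple of $2^{k-1}$, and normalize $w_C$ as in the proof of Theorem~\ref{levelone}. The derivation of \eqref{var} is valid for $q=2$ and gives $M\le\delta_1^2+\delta_1$. Lemma~\ref{ward} with $\Delta=1$ gives $M\ge2^{k-\delta_1-1}$, a contradiction. So $c2^{k-1}\in[d_1,M_1]$ for some integer $c$. This is \eqref{top} for $r=1$, and the rest of the proof of Theorem~\ref{main} does not use $q\ge3$.
\end{proof}

\end{document}
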